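\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pair}[2]{\langle#1,#2\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{The Sharp Energy-Accuracy Law for Realizing Smooth Advection-Diffusion Designs by Steering a Large Robotic Swarm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately $N$ noisy robots carrying point sources can reproduce an advection-diffusion field planned with a mean-field model. The domain is a smooth bounded set or a box in dimension $d=2$ or $3$, and the planned velocity, intensity and positive swarm density are smooth. The robots emit at the planned intensity and may correct their velocities, within a fixed energy budget $P$ per robot. If they move independently, the mean-square error over space and time is at best of order $1/N$. We prove that the optimum over all causal strategies is asymptotic to $C P^{-(4-d)/(d+2)}N^{-6/(d+2)}$, which is $CP^{-1/2}N^{-3/2}$ in the plane, and we compute $C$. The lower bound covers centralized controllers. It is approached arbitrarily closely by a feedback of range $O(N^{-1/(d+2)})$, supplemented by a global initialization and a safety switch. The exponent persists under a hard bound on the velocity correction. If the robots may also adapt their intensities, the optimal order becomes $N^{-4/d}$.
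\end{abstract}

\end{frontmatter}

\section{Introduction}

Mean-field models allow a swarm controller to be designed without fixing the number of robots \citep{EB}. \citet{SMBB} used this approach for the indirect control of an environmental field. They plan a velocity and a source intensity for a continuum of robots, so that the resulting advection-diffusion field follows a target. The plan is eventually executed by $N$ robots, each of which is a point source disturbed by noise. One then needs to know how many robots a given accuracy requires, and how much is gained by letting them cooperate. The mean-field model cannot say, since $N$ has disappeared from it.

In this paper, we answer both questions for smooth designs with positive density in dimensions two and three. Suppose that the robots emit at the planned intensity and spend an average energy $P$ on velocity corrections. In the plane, the least mean-square error is asymptotic to
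\[
\frac{2}{3\sqrt3}\,\frac{A^{3/2}}{P^{1/2}N^{3/2}},
\]
where $A$ is an explicit integral of the design. A root-mean-square accuracy $\delta$ therefore takes order $\delta^{-4/3}$ cooperating robots. We also show that it takes order $\delta^{-2}$ independent robots, and order $\delta^{-1}$ robots that may adapt their intensities.

Guidance laws for small teams of mobile actuators are developed by \citet{CP}. For large swarms, \citet{KMP} prove that a mean-field feedback locally stabilizes the empirical measure down to the sampling error. The closest work concerns convergence rates in mean field control \citep{DDJ,Munoz}. In particular, \citet{Munoz} discovered that cooperating particles can beat independent samples: for Wasserstein-Lipschitz costs, the optimal exponent in dimension one is $4/7$. These results give rates for costs that depend on the current empirical measure. Here the cost is measured through a second PDE on a bounded domain, and we obtain the exact constant together with a short-range controller that approaches it.

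We first solve a deterministic problem, the optimal response to one random displacement of one robot, by the Fourier method for spatially invariant systems \citep{BPD}. We turn its dual into a lower bound for the nonlinear $N$-robot system, in the spirit of \citet{Bismut}. The main obstacle is that robots might gain by clustering where the control is needed, and we use the field equation itself to exclude this. We then turn the primal solution into a feedback by prescribing a localized closed-loop response, an idea taken from system level synthesis \citep{WMD}. Finally, we compare the result with other control architectures.

\section{Problem formulation}

Let $\Omega\subset\RR^d$ and $Q=(0,T)\times\Omega$. A \emph{design} consists of a velocity $u$, an intensity $k$, and the resulting swarm density $q$ and field $S$ in the model of \citet{SMBB}. With $F$ the fluid velocity and $b=u+F$,
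\begin{equation}\label{mf}
\begin{aligned}
&\partial_tq+\dv(-D_q\nabla q+bq)=0,\\
&\partial_tS-D_S\Delta S+F\cdot\nabla S=kq .
\end{aligned}
\end{equation}
Here $q(t,\cdot)$ is a probability density with no flux through $\partial\Omega$, and $S$ has prescribed initial and Dirichlet data.

The design is executed by $N$ robots with positions $X_i(t)\in\overline\Omega$. Each $X_i$ is obtained by normal reflection at $\partial\Omega$ from the free displacement
\begin{equation}\label{sde}
dU_i=\big(b(t,X_i)+v_i\big)dt+\sigma\,dW_i,\qquad \sigma^2=2D_q .
\end{equation}
The $W_i$ are independent Brownian motions of a common filtration. The corrections $v_i$ are arbitrary progressively measurable processes, so they may depend on the past of the whole swarm. Solutions are understood in the weak sense. The initial positions are independent with density $q(0,\cdot)$, although no lower bound below uses this.

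Robot $i$ is a point source of strength $k_i(t)/N$. The difference $e$ between the field produced by the robots and $S$ solves
\begin{equation}\label{err}
\partial_te-D_S\Delta e+F\cdot\nabla e=\frac1N\sum_{i}k_i\delta_{X_i}-kq
\end{equation}
with zero initial and boundary data. In a \emph{steering strategy} the robots use the planned intensity, $k_i=k(t,X_i)$. The right-hand side of \eqref{err} is then $k\rho$, where
\[
\mu_t=\frac1N\sum_i\delta_{X_i(t)},\qquad \rho_t=\mu_t-q(t,\cdot).
\]
This includes emitters that are always on, $k\equiv1$.

The tracking error and the correction energy per robot are
\[
\cE=\EE\int_Q e^2,\qquad
\cP=\frac1N\sum_i\EE\int_0^T|v_i|^2dt .
\]
Our objective is to find, for fixed $P>0$ and large $N$,
\[
\cE_N(P)=\inf\{\cE:\ \text{steering strategies with }\cP\le P\}.
\]

\section{The Optimal Control Problem}

In this section, we solve a model problem, derive from it a lower bound and a feedback law, and conclude that the two match.

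\subsection{Analysis}

The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $d\in\{2,3\}$, and $\Omega$ is a box or a bounded connected open set with $C^\infty$ boundary.
\item[(A2)] $D_q,D_S>0$.
\item[(A3)] $F,u,k,q$ are $C^\infty$ on $\overline Q$.
\item[(A4)] $q>0$ on $\overline Q$, and $k\not\equiv0$.
\end{itemize}
We write $\pair{\cdot}{\cdot}$ for the pairing in space, and $(\cdot,\cdot)$, $\norm{\cdot}$ for the $L^2$ product and norm in space and time. Matrices carry the Frobenius norm. Constants $c,C>0$ do not depend on $N$ and may change from line to line, also in $\Gamma_t(x)=t^{-d/2}e^{-c|x|^2/t}$.

We use two groups of classical facts. First, let $\mathcal A\pi=-\partial_t\pi-D_S\Delta\pi-\dv(F\pi)$. For $g\in L^2(Q)$, the solution $\pi_g$ of $\mathcal A\pi=g$ that vanishes on $\partial\Omega$ and at $t=T$ satisfies
\begin{equation}\label{reg}
\norm{\pi_g}_{L^2H^2}+\norm{\partial_t\pi_g}+\sup_t\norm{\pi_g(t)}_{H^1}\le C\norm g .
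\end{equation}
The solution of \eqref{err} with source $f$ is defined by $(e,g)=\int_0^T\pair{f}{\pi_g}dt$. Since $H^2\subset C(\overline\Omega)$, every steering strategy has $\norm e\le C$ almost surely.

Second, the Neumann heat semigroup satisfies
\begin{equation}\label{H}
\nabla e^{tD_q\Delta}\phi(y)=\int_\Omega H_t(x,y)^{\top}\nabla\phi(x)\,dx
\end{equation}
for $\phi\in H^1(\Omega)$, with a matrix kernel such that, for $t\le1$,
\begin{equation}\label{Hb}
|\partial_t^l\nabla_x^i\nabla_y^jH_t(x,y)|\le C_{lij}\,t^{-l-(i+j)/2}\,\Gamma_t(x-y).
\end{equation}
On a smooth domain, $H$ is the heat kernel of one-forms with absolute boundary conditions, and \eqref{Hb} is the Green matrix estimate of \citet{EI}. On a box it follows from the method of images. The Neumann Green function $G$ of $-\Delta$ satisfies $|\nabla_yG(y,z)|\le C|y-z|^{1-d}$.

We now define the constant in our result. For $\xi\in\RR^d$ and $\theta>0$, set $a_q=D_q|\xi|^2$, $a_S=D_S|\xi|^2$ and
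\begin{gather*}
c_0=\sqrt{a_q^2a_S^2+\theta|\xi|^2},\qquad c_1=\sqrt{a_q^2+a_S^2+2c_0},\\
\kappa_\theta(\xi)=c_1-a_q-a_S .
\end{gather*}
The function $\kappa_\theta$ is positive for $\xi\ne0$ and is $O(|\xi|^{-4})$ at infinity. Put
\begin{equation}\label{A}
\begin{gathered}
r=\frac{4-d}{6},\qquad I=\frac1{(2\pi)^d}\int_{\RR^d}\kappa_1(\xi)\,d\xi,\\
A=2D_q\,I\int_Q(qk^2)^{(d+2)/6}\,dx\,dt .
\end{gathered}
\end{equation}
Since $\kappa_\theta(\theta^{1/6}\xi)=\theta^{1/3}\kappa_1(\xi)$, we have $(2\pi)^{-d}\int\kappa_\theta=I\theta^{1-r}$.

The model problem is posed on $(0,\infty)\times\RR^d$. Let $L_q=\partial_t-D_q\Delta$ and $L_S=\partial_t-D_S\Delta$, with formal adjoints $L_q^*,L_S^*$. Let $Z_0$ be the space-time convolution of their heat kernels, so that $L_qL_SZ_0=\delta$. Fix $\chi\in C_c^\infty(\RR^{1+d})$ equal to $1$ near the origin, and consider the affine space
\[
\mathcal Z=\chi Z_0\,\mathrm{Id}+C_c^\infty\big((0,\infty)\times\RR^d;\RR^{d\times d}\big).
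\]
To $Z\in\mathcal Z$ we associate
\[
Y=L_SZ,\qquad M=L_qY-\delta\,\mathrm{Id},\qquad E=-\dv Z,
\]
where the divergence acts on columns. If a unit displacement at the origin is answered by the flux $M$, the density is perturbed by $-\dv Y$ and the field by $E$.

All three kernels have compact support in $\{t\ge0\}$. The kernel $M$ is smooth on $\RR^{1+d}$, because $Z_0$ is smooth away from the origin. Moreover $Y(0+)=\delta\,\mathrm{Id}$ and $|Y|+|E|+\sqrt t\,|\nabla E|\le C\Gamma_t$.

\begin{lem}[Response to one displacement]\label{model}
For $\theta\ge0$,
\begin{equation}\label{primal}
\inf_{Z\in\mathcal Z}\big(\theta\norm E^2+\norm M^2\big)\le I\theta^{1-r}.
\end{equation}
For $\theta>0$, the supremum of
\begin{equation}\label{dual}
2\dv\Psi(0,0)-\theta^{-1}\norm{L_S^*L_q^*\Psi}^2-\norm{\nabla\Psi}^2
\end{equation}
over $\Psi\in C_c^\infty([0,\infty)\times\RR^d;\RR^d)$ is at least $I\theta^{1-r}$.
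\end{lem}

\begin{pf}
The case $\theta=0$ follows by letting $\theta\downarrow0$, so let $\theta>0$. For $\xi\neq0$, solve $z''+c_1z'+c_0z=0$ with $z(0)=0$ and $z'(0)=1$, and set $m=(\partial_t+a_q)(\partial_t+a_S)z$. Both functions decay exponentially, and $m(0)=-\kappa_\theta$. The identity
\[
(s^2+c_0)^2-c_1^2s^2=(s^2-a_q^2)(s^2-a_S^2)+\theta|\xi|^2
\]
gives $(\partial_t-a_q)(\partial_t-a_S)m=-\theta|\xi|^2z$. Multiplying by $z$ and integrating by parts, we find
\begin{equation}\label{mode}
\int_0^\infty\big(m^2+\theta|\xi|^2z^2\big)dt=\kappa_\theta(\xi).
\end{equation}

For \eqref{dual}, take $\widehat\Psi=i\xi|\xi|^{-2}m\,\omega(\xi)$, with $\omega\in C_c^\infty(\RR^d\setminus\{0\})$ radial and $0\le\omega\le1$. Then $\Psi$ is a real Schwartz function on the half-space. By \eqref{mode}, the value of \eqref{dual} is $(2\pi)^{-d}\int(2\omega-\omega^2)\kappa_\theta$. It suffices to cut $\Psi$ off far from the origin and let $\omega\uparrow1$.

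For \eqref{primal}, let $P_\xi=\xi\xi^\top/|\xi|^2$ and $\widehat Z_*=zP_\xi+\widehat Z_0(\mathrm{Id}-P_\xi)$. The associated pair is $\widehat E_*=-i\xi z$, $\widehat M_*=mP_\xi$, and its cost is $I\theta^{1-r}$ by \eqref{mode}. We show that it lies in the $L^2$ closure of the pairs that come from $\mathcal Z$.

Let $B\in L^2$ be orthogonal to $(-\dv Z_1,L_qL_SZ_1)$ for every test function $Z_1$. Take $Z_1=\alpha(t)f(x)$, with $f\in C_c^\infty$ arbitrary and $\alpha$ in a countable family of matrix test functions that is dense in $H_0^2(0,\infty)$. It follows that, for almost every $\xi$, $\widehat B(\cdot,\xi)$ is orthogonal to
\[
\big(-i\alpha^\top\xi,\ (\partial_t+a_q)(\partial_t+a_S)\alpha\big)
\]
for all $\alpha\in H_0^2(0,\infty)$. We may take $\alpha=\widehat Z_*-\widehat{\chi Z_0}\,\mathrm{Id}$, since both terms have value $0$ and derivative $\mathrm{Id}$ at $t=0$. Integrating in $\xi$ shows that $B$ is orthogonal to the difference between $(E_*,M_*)$ and the pair of $\chi Z_0\,\mathrm{Id}$. This proves the claim. \qed
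\end{pf}

\subsection{A Lower Bound for All Strategies}

Suppressing density fluctuations down to length $1/K$ should cost an energy $K^{d+2}/N$ per robot and leave an error $K^{d-4}/N$. This suggests the scale $K^{d+2}=N$, at which we now apply the dual part of Lemma~\ref{model}.

\begin{lem}[Lower bound]\label{lower}
For every $\beta>0$ and every sequence of steering strategies,
\[
\liminf_{N\to\infty}\big(N^{6/(d+2)}\cE+\beta\cP\big)\ge A\beta^r .
\]
\end{lem}

\begin{pf}
Let $K=N^{1/(d+2)}$. We may assume $K^6\cE+\cP\le C$. Let $Q_*=\{(t,x)\in Q:k\ne0\}$. By \eqref{err},
\begin{equation}\label{invert}
\int_0^T\pair{\rho_t}{\phi}dt=\big(e,\mathcal A(\phi/k)\big),\qquad\phi\in C_c^\infty(Q_*).
\end{equation}
In particular, $\EE\int\pair{\mu_t}{\phi}dt\to\int_Qq\phi$ for such $\phi$.

\emph{Step 1: adjoint fields.} Take finitely many $\chi_a\in C_c^\infty(Q_*)$ with $\chi_a\ge0$ and $\sum\chi_a\le1$. Take fields $\Psi_a$ as in \eqref{dual}, supported in $\{t\le R,\ |x|\le R\}$, and set $\Psi_{s,y}=\sum_a\chi_a(s,y)\Psi_a$. For $t\ge s$ define
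\begin{gather*}
\Psi^K(t,x;s,y)=K^{d+1}\Psi_{s,y}\big(K^2(t-s),K(x-y)\big),\\
\Pi^K=k^{-1}(L_q^*-b\cdot\nabla)\Psi^K,\qquad G^K=\mathcal A\Pi^K .
\end{gather*}
The operators act in $(t,x)$. For large $K$, these kernels vanish unless $(t,x)$ lies in a fixed compact set $Q'\subset Q_*$.

We discard robots that have just moved far. Fix $\Lambda\ge1$. Let $\zeta_i(s)=1$ if $|U_i(s)-U_i(s')|\le\Lambda/K$ for all $s'\in[(s-K^{-2})_+,s]$, and $\zeta_i(s)=0$ otherwise. Let $\mu^\zeta=N^{-1}\sum\zeta_i\delta_{X_i}$. The inequalities of Chebyshev and Doob give
\begin{equation}\label{fast}
\EE\int_0^T\pair{\mu_s-\mu^\zeta_s}{1}ds\le C\Lambda^{-2}(1+K^{-2}\cP),
\end{equation}
with $C$ independent of $\Lambda$. For a smooth kernel $B$, put
\[
\cI[B](t,x)=\frac\sigma N\sum_i\int_0^t\zeta_i\,B(t,x;s,X_i(s))\cdot dW_i(s).
\]
By the stochastic Fubini theorem,
\[
d\cI[B]=\cI[\partial_tB]\,dt+\frac\sigma N\sum_i\zeta_iB(t,x;t,X_i)\cdot dW_i .
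\]
Let $\psi=\cI[\Psi^K]$, $\pi=\cI[\Pi^K]$ and $g=\cI[G^K]$. These fields are supported in $Q'$. For fixed $N$, they are semimartingales with moments of all orders in every spatial Sobolev space. It\^o's product rule therefore applies, without boundary terms. Up to true martingales,
\begin{align*}
d\pair e\pi&=\big(\pair{k\rho}{\pi}-\pair eg\big)dt,\\
d\pair\rho\psi&=\Big(-\pair{k\rho}\pi+\frac1N\sum_iv_i\cdot\nabla\psi(X_i)\\
&\qquad+\frac{\sigma^2K^{d+2}}{N}\pair{\mu_t^\zeta}{\dv\Psi_{t,\cdot}(0,0)}\Big)dt .
\end{align*}
The last term is the covariation of $\rho$ and $\psi$, which the controller cannot remove. Adding the two lines and integrating gives
\begin{multline}\label{identity}
\EE(e,g)-\frac1N\sum_i\EE\int_0^T v_i\cdot\nabla\psi(X_i)\,dt\\
=\frac{\sigma^2K^{d+2}}N\,\EE\int_0^T\pair{\mu_t^\zeta}{\dv\Psi_{t,\cdot}(0,0)}dt .
\end{multline}
The derivation of \eqref{identity} did not use the relation between $K$ and $N$.

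By Young's inequality, twice the left-hand side is at most
\[
K^6\cE+\beta\cP+K^{-6}\EE\norm g^2+\frac1\beta\EE\int_0^T\pair{\mu_t}{|\nabla\psi|^2}dt .
\]
Write $\mu=q+\rho$ in the last term. Apply It\^o's isometry to $\EE\norm g^2$ and $\EE\int_Qq|\nabla\psi|^2$, and freeze the coefficients at $(s,y)$. We obtain
\begin{multline}\label{prelower}
K^6\cE+\beta\cP\ge\sigma^2\,\EE\int_0^T\pair{\mu^\zeta_s}{\mathcal D(s,\cdot)}ds\\
-\frac1\beta\,\EE\int_0^T\pair{\rho_t}{|\nabla\psi|^2}dt-\frac CK ,
\end{multline}
where $\mathcal D\in C_c^\infty(Q_*)$ is given by
\begin{multline*}
\mathcal D(s,y)=2\dv\Psi_{s,y}(0,0)\\
-\frac{\norm{L_S^*L_q^*\Psi_{s,y}}^2}{k(s,y)^2}-\frac{q(s,y)}\beta\norm{\nabla\Psi_{s,y}}^2 .
\end{multline*}

\emph{Step 2: clustering gains nothing.} We show that the term with $\rho$ in \eqref{prelower} tends to zero. Constants in this step may depend on $\Lambda$. Choose $\omega\in C_c^\infty$, $\omega\ge0$, equal to $1$ on $[-R-1,0]\times B(0,R+\Lambda)$. For $(t,x)\in Q'$ set
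\[
\nu(t,x)=K^{d+2}\int\pair{\mu_s}{\omega(K^2(s-t),K(\cdot-x))}ds .
\]
By \eqref{invert}, $\nu$ is at most $C$ plus $CK^2$ times an average of $|e|$ over a cylinder around $(t,x)$. Hence
\begin{equation}\label{nu}
\EE\int_{Q'}\nu^2\le C(1+K^4\cE)\le C .
\end{equation}
Suppose that $\zeta_i(s)=1$ and $X_i(s)\in B(x,R/K)$. For large $K$, this robot has not touched $\partial\Omega$ during $[s-K^{-2},s]$, so it has spent that whole interval in $B(x,(R+\Lambda)/K)$. Therefore
\begin{equation}\label{count}
\mu_s^\zeta\big(B(x,R/K)\big)\le K^{-d}\nu(t,x)
\end{equation}
whenever $0\le t-s\le RK^{-2}$.

Each of $\nabla\psi$, $K^{-1}\nabla^2\psi$, $K^{-2}\nabla^3\psi$ and $K^{-2}\cI[\partial_t\nabla\Psi^K]$ has the form $\cI[B]$, where $|B|\le CN$ and $B$ vanishes unless $t-s\le RK^{-2}$ and $|x-y|\le R/K$. By \eqref{count} and the Burkholder--Davis--Gundy inequality, its fourth moment at $(t,x)$ is at most $C\,\EE\nu(t,x)^2$. By \eqref{count} again, the quadratic variation of $\nabla\psi(\cdot,x)$ grows at a rate of at most $CK^2\nu$.

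Now apply the product rule to $\pair e\phi$ with the random test function $\phi=|\nabla\psi|^2/k$. This gives
\[
\EE\int_0^T\pair{\rho_t}{|\nabla\psi|^2}dt=-\EE(e,\Xi),
\]
where $\Xi$ is the drift of $\phi$ plus $D_S\Delta\phi+\dv(F\phi)$. The preceding bounds and \eqref{nu} give $\EE\norm\Xi^2\le CK^4$. The term is thus bounded in absolute value by $CK^2\cE^{1/2}\le C/K$.

\emph{Step 3: conclusion.} Let $N\to\infty$ in \eqref{prelower}, using \eqref{invert} and \eqref{fast}, and then let $\Lambda\to\infty$. The lower limit is at least $\sigma^2\int_Qq\mathcal D$.

At a given point of $Q_*$, apply Lemma~\ref{model} with $\theta=qk^2/\beta$ and multiply the resulting field by $\beta/q$. For any $\delta>0$, this makes the expression defining $\mathcal D$ exceed $q^{-1}I\beta^r(qk^2)^{1-r}-\delta$. The same field works in a neighbourhood of the point. The expression is concave in the field and vanishes at zero. For $\chi_a$ subordinate to such neighbourhoods we therefore have
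\[
\mathcal D\ge\Big(\sum_a\chi_a\Big)\big(q^{-1}I\beta^r(qk^2)^{1-r}-\delta\big).
\]
Let $\sum\chi_a$ exhaust $Q_*$ and let $\delta\to0$. \qed
\end{pf}

\subsection{Feedback Design}

Fix $\beta,\delta>0$. At each point of $\overline Q$, apply \eqref{primal} with $\theta=qk^2/\beta$. By compactness and convexity, there are a finite smooth partition of unity $\chi_a$ on $\overline Q$ and $Z_a\in\mathcal Z$ such that the kernels of $Z_{s,y}=\sum_a\chi_a(s,y)Z_a$ satisfy
\begin{equation}\label{choice}
qk^2\norm{E_{s,y}}^2+\beta\norm{M_{s,y}}^2\le I\beta^r(qk^2)^{1-r}+\delta
\end{equation}
at every $(s,y)$. Choose $R\ge1$ so that all $Z_a$ are supported in $\{t\le R,\ |x|\le R\}$.

Fix $0<\eta\le1/200$, and let the parameters satisfy
\begin{gather*}
K^{d+2}=\varepsilon^2N,\qquad K^{-2\eta}\le\varepsilon\le1,\\
\ell=K^{20\eta},\qquad h=(\ell K)^{-1}.
\end{gather*}
The main theorem uses $\varepsilon=1$. Smaller values serve only for the speed limit in Section~4.

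Near the boundary we use a cruder response. Let $\chi_0:\overline\Omega\to[0,1]$ be $K$-Lipschitz, equal to $1$ within distance $2R/K$ of $\partial\Omega$ and to $0$ beyond distance $3R/K$. Let $\vartheta$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define kernels in $(t,x;s,y)$ by
\begin{align*}
Y^K&=(1-\chi_0)K^dY_{s,y}+\chi_0\,\vartheta\,H_{t-s}(x,y),\\
M^K&=(1-\chi_0)K^{d+2}M_{s,y}+\chi_0K^2\vartheta'H_{t-s}(x,y),\\
E^K&=(1-\chi_0)K^{d-1}E_{s,y}.
\end{align*}
Here $\chi_0$ is evaluated at $y$, the functions $\vartheta,\vartheta'$ at $K^2(t-s)$, and the model kernels at $(K^2(t-s),K(x-y))$. All three vanish unless $0\le t-s\le RK^{-2}$, and
\begin{equation}\label{kern}
\begin{aligned}
|Y^K|&\le C\Gamma_{t-s}(x-y),\\
|M^K|&\le CK^2\,\Gamma_{K^{-2}}(x-y).
\end{aligned}
\end{equation}
The kernel $M^K$ is smooth in $(t,x)$, also across $t=s$. Its bound persists under $K^{-2}\partial_t$, $K^{-1}\nabla_x$ and one application of $K^{-1}\nabla_y$.

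The initial sampling error is represented by the current
\[
J_0(y)=\pair{\rho_0}{\nabla_yG(y,\cdot)}=\frac1N\sum_ij(y,X_i(0)).
\]
The summands are independent and centered, with $|j(y,z)|\le C|y-z|^{1-d}$. For Lipschitz $\phi$ we have $\int J_0\cdot\nabla\phi=\pair{\rho_0}\phi$.

The commanded flux $m$ is the solution of the linear Volterra equation
\begin{multline}\label{law}
m(t,x)=\int_\Omega M^K(t,x;0,y)J_0(y)\,dy\\
+\frac1N\sum_i\int_0^tM^K(t,x;s,X_i(s))\,dU_i(s)\\
-\int_0^t\!\!\int_\Omega M^K(t,x;s,y)(bq+m)(s,y)\,dy\,ds .
\end{multline}
The law compares the measured displacements of nearby robots with the commanded current. Its range is $R/K$, except for Gaussian tails of width $O(1/K)$ coming from the boundary layer. The global quantity $J_0$ is computed once.

Let $\phi_j$ be the partition of unity by multilinear tent functions on the grid $h\mathbb Z^d$, restricted to $\overline\Omega$. Let $\tau$ be the first time at which one of the conditions
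\begin{equation}\label{good}
\begin{gathered}
\sup_x\big(|m|+K^{-1}|\nabla m|\big)<\varepsilon K^\eta,\\
\max_j|\pair{\rho_t}{\phi_j}|<h^d/\ell
\end{gathered}
\end{equation}
fails, with $\tau=T$ if none does. This is the safety switch. The feedback is
\[
v_i=v(t,X_i),\qquad v=1_{\{t<\tau\}}\,m/q .
\]
The closed loop has a weak solution. Indeed, start from independent reflected diffusions with drift $b$, define $m$ and $\tau$ by \eqref{law} and \eqref{good}, and insert the bounded drifts $v_i$ by Girsanov's theorem.

The feedback treats both the noise and its own implementation error as disturbances. For a bounded deterministic field $\Phi(s,y)$, define
\begin{multline}\label{J}
\cJ_t[\Phi]=\int_\Omega J_0\cdot\Phi(0,\cdot)+\frac\sigma N\sum_i\int_0^{t\wedge\tau}\Phi(s,X_i)\cdot dW_i\\
+\int_0^{t\wedge\tau}\pair{\rho_s}{\Phi\cdot(b+v)}ds .
\end{multline}
We call these terms the initial, noise and drift parts. Let $\bar m(t,x)=\cJ_t[M^K(t,x;\cdot)]$, computed row by row. By \eqref{sde} and \eqref{law}, $m=\bar m$ for $t\le\tau$. Finally, set
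\[
\cT_{t,s}\phi(y)=\int_\Omega Y^K(t,x;s,y)^\top\nabla\phi(x)\,dx
\]
for $t>s$, and $\cT_{s,s}\phi=\nabla\phi$.

\begin{lem}[The closed loop]\label{loop}
The following hold for large $N$.

(i) Let $w>0$ satisfy $w(y)\le e^{K|y-y'|}w(y')$ for all $y,y'$, and let $|f|+K^{-1}|\nabla f|\le w$. For $t<\tau$,
\[
\pair{\mu_t+q}{w}\le C\int_\Omega w,\qquad|\pair{\rho_t}f|\le\frac C\ell\int_\Omega w .
\]

(ii) For Lipschitz $\phi$, we have $\pair{\rho_t}\phi=\cJ_t[\cT_{t,\cdot}\phi]$ almost surely on $\{t\le\tau\}$.

(iii) $\mathbb P(\tau<T)=O(K^{-p})$ for every $p$.
\end{lem}

\begin{pf}
(i) Pick $x_j\in\overline\Omega$ in the support of $\phi_j$. Then $\sum_jh^dw(x_j)\le C\int_\Omega w$ and $\pair{\mu_t}{\phi_j}\le Ch^d$, which gives the first bound. For the second, replace $f$ by $\sum_jf(x_j)\phi_j$ and use \eqref{good}. The replacement changes $f$ by at most $CKhw=Cw/\ell$.

(ii) Let first $\phi$ be a Neumann eigenfunction, $-\Delta\phi=\lambda\phi$. The equation $L_qY=M$ for $t>0$ and \eqref{H} give
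\[
\partial_t\cT_{t,s}\phi=-D_q\lambda\,\cT_{t,s}\phi+\int_\Omega(M^K)^\top\nabla\phi\,dx .
\]
By the stochastic Fubini theorem, $\gamma(t)=\cJ_t[\cT_{t,\cdot}\phi]$ solves
\[
\gamma(t)=\cJ_t[\nabla\phi]+\int_0^t\big(-D_q\lambda\gamma+\pair{\bar m}{\nabla\phi}\big)ds .
\]
By It\^o's formula, \eqref{mf} and $v\mu=m+v\rho$, the process $\pair{\rho_t}\phi$ solves the same equation up to $\tau$. Hence the two agree.

The identity extends to $e^{\alpha\Delta}\phi$ for Lipschitz $\phi$ and $\alpha>0$, since its eigenfunction series converges in $C^1$. As $\alpha\to0$, these functions converge uniformly to $\phi$. Their gradients converge in $L^2$ and stay bounded, by \eqref{H} and \eqref{Hb}. Dominated convergence gives (ii).

(iii) Suppose that $|\Phi(s,y)|\le K^{d+2}e^{-K|y-x|}$ and that $\Phi=0$ unless $0\le t-s\le RK^{-2}$. We bound the three parts of $\cJ_t[\Phi]$.

By (i), the noise part has quadratic variation at most $CK^{d+2}/N=C\varepsilon^2$. The initial part is the average of independent centered variables bounded by
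\[
CK^2\big(K^{-1}+|X_i(0)-x|\big)^{1-d}.
\]
They are $O(K^{d+1})$ and have variance $O(K^{d+2}\log K)$. By the inequalities of Burkholder--Davis--Gundy and Bernstein, these two parts have $L^p(\mathbb P)$ norm at most $C_p\,\varepsilon\log K$. By (i) and \eqref{good}, the drift part is at most $CK^\eta$. It is at most $CK^\eta/\ell=o(\varepsilon)$ if $K^{-1}\nabla_y\Phi$ obeys the same bound as $\Phi$.

Apply this to $\bar m$ and its scaled derivatives up to order two. Sobolev's inequality in the variables $(K^2t,Kx)$ gives, for $p>d+1$,
\[
\EE\sup_Q\big(|\bar m|+K^{-1}|\nabla\bar m|\big)^p\le C_pK^{d+2}(\varepsilon\log K)^p .
\]
So the first condition in \eqref{good} fails at $\tau$ with probability smaller than any power of $1/K$.

Next, $|\cT_{t,s}\phi_j(y)|\le Ch^{-1}e^{-K|y-x_j|}$. By (ii), the $L^p(\mathbb P)$ norm of $1_{\{t\le\tau\}}\pair{\rho_t}{\phi_j}$ is at most
\[
C_ph^{-1}K^{\eta-d-2}=C_p\,\ell^{d+2}K^{\eta-1}\,\frac{h^d}\ell\le C_pK^{-1/3}\frac{h^d}\ell .
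\]
We use this bound on a time grid of mesh $\alpha=K^{-20}$.

To pass between grid times, let $\tilde\phi_j=e^{\alpha\Delta}\phi_j$. By \eqref{H} and \eqref{Hb}, we have $|\nabla\tilde\phi_j|\le C/h$, $|\Delta\tilde\phi_j|\le C/(h\sqrt\alpha)$ and $|\tilde\phi_j-\phi_j|\le C\sqrt\alpha/h$. It\^o's formula for $\pair{\rho_t}{\tilde\phi_j}$ then shows that the oscillation of $\pair{\rho_t}{\phi_j}$ over a grid interval has $L^p(\mathbb P)$ norm at most $C_p\sqrt\alpha/h\le C_pK^{-1}h^d/\ell$. There are polynomially many tents and grid times, so a union bound completes the proof. \qed
\end{pf}

\begin{lem}[Cost of the feedback]\label{upper}
The feedback satisfies
\[
\limsup_{N\to\infty}\ \varepsilon^{-2}\big(K^6\cE+\beta\cP\big)\le A\beta^r+\sigma^2|Q|\,\delta .
\]
\end{lem}

\begin{pf}
Define the field response $\mathcal R_{s,y}\in L^2(Q)^d$ by
\[
(\mathcal R_{s,y},g)=\int_s^T\cT_{t,s}\big(k\pi_g(t)\big)(y)\,dt .
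\]
By \eqref{reg} and \eqref{kern},
\[
\norm{\mathcal R_{s,y}}\le C\int_0^{RK^{-2}}t^{-d/4}dt\le CK^{(d-4)/2}.
\]
Lemma~\ref{loop}(ii) gives $e=\cJ_T[\mathcal R]$ on $\{\tau=T\}$. To see this, test with the dense set of $g$ for which $\pi_g$ is smooth, and apply Fubini's theorem. Since $\norm e\le C$ always, parts (iii) and (i) of that lemma yield
\begin{equation}\label{reduce}
\begin{aligned}
\cE&\le\EE\norm{\cJ_T[\mathcal R]}^2+o(\varepsilon^2K^{-6}),\\
\cP&\le\EE\int_Q|\bar m|^2/q+C\varepsilon^2K^{2\eta}/\ell .
\end{aligned}
\end{equation}
Because $Y=L_SZ$, integration by parts turns the contribution of the first term of $Y^K$ to $(\mathcal R_{s,y},g)$ into
\begin{equation}\label{parts}
\int_QE^K(t,x;s,y)\,L_S^*(k\pi_g)\,dx\,dt .
\end{equation}
Here $|L_S^*(k\pi_g)-kg|\le C(|\pi_g|+|\nabla\pi_g|)$. We now estimate the three parts of $\cJ$ in \eqref{reduce}.

\emph{Noise part.} If $\chi_0(y)=0$, then \eqref{parts} and \eqref{reg} give
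\[
\norm{\mathcal R_{s,y}-kE^K}\le C\int\norm{E^K(t)}_{L^2(\Omega)}dt\le CK^{(d-6)/2}.
\]
Let $w_0=e^{-K\dist(\cdot,\partial\Omega)}$, so that $\int_\Omega w_0\le C/K$. For all $(s,y)$ we obtain
\begin{align*}
K^{4-d}\norm{\mathcal R_{s,y}}^2&\le k^2\norm{E_{s,y}}^2+C/K+Cw_0,\\
K^{-d-2}\int_Q\frac{|M^K|^2}q&\le\frac{\norm{M_{s,y}}^2}q+C/K+Cw_0,
\end{align*}
with the right-hand sides evaluated at $(s,y)$. Apply It\^o's isometry, and use Lemma~\ref{loop}(i) to replace $\mu_s$ by $q$. The noise parts contribute to $\varepsilon^{-2}(K^6\cE+\beta\cP)$ at most
\[
\sigma^2\int_Q\big(qk^2\norm{E_{s,y}}^2+\beta\norm{M_{s,y}}^2\big)dy\,ds+o(1).
\]
By \eqref{choice}, this is the asserted bound. It remains to show that, in $L^2(\mathbb P;L^2(Q))$, the other parts are $o(\varepsilon K^{-3})$ for $\cJ_T[\mathcal R]$ and $o(\varepsilon)$ for $\bar m$.

\emph{Initial part.} The functions $j(\cdot,z)$ are bounded in $L^{2d/(2d-1)}(\Omega)$. Young's convolution inequality gives
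\[
\norm{\Gamma_t*|j(\cdot,z)|}_{L^2}\le Ct^{-(d-1)/4}.
\]
By independence, \eqref{reg} and \eqref{kern}, the initial part of $\cJ_T[\mathcal R]$ has norm at most
\[
CN^{-1/2}\int_0^{RK^{-2}}t^{-(d-1)/4}dt\le C\varepsilon K^{-7/2}.
\]
Likewise, the initial part of $\bar m$ has norm at most $CN^{-1/2}K^{(d+1)/2}=C\varepsilon K^{-1/2}$.

\emph{Drift part.} For $\bar m$, the bound $CK^\eta/\ell=o(\varepsilon)$ was obtained in Lemma~\ref{loop}. For the field, let $w$ be $1$ or $w_0$. Let $B(t,x;s,y)$ vanish for $t-s>RK^{-2}$ and satisfy
\[
|B|+\sqrt{t-s}\,|\nabla_yB|\le Cw(x)\Gamma_{t-s}(x-y).
\]
We claim that $a_B(t,x)=\int_0^{t\wedge\tau}\pair{\rho_s}{B\,(b+v)}ds$ satisfies
\begin{equation}\label{drift}
\norm{w^{-1/2}a_B(t)}_{L^2(\Omega)}\le CK^{-2-3\eta}\Big(\int_\Omega w\Big)^{1/2}.
\end{equation}
Write $\alpha=K^2(t-s)\le R$, and let $f_s(x)$ be the integrand of $a_B$. Lemma~\ref{loop}(i), with the weight $K^de^{-K|x-\cdot|}$, gives
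\[
|f_s(x)|\le CK^\eta\ell^{-1}\alpha^{-2}w(x).
\]
The same lemma and the Cauchy--Schwarz inequality give
\[
|f_s(x)|^2\le CK^{2\eta-d}w(x)^2\pair{\mu_s+q}{\Gamma_{t-s}(x-\cdot)^2e^{K|x-\cdot|}} .
\]
Dividing by $w$ and integrating in $x$, we get $\int|f_s|^2/w\le CK^{2\eta}\alpha^{-d/2}\int w$. The claim follows from these two bounds, since $ds=K^{-2}d\alpha$ and
\[
\int_0^R\min\big(\alpha^{-3/4},\ell^{-1}\alpha^{-2}\big)d\alpha\le C\ell^{-1/5}=CK^{-4\eta}.
\]

Apply \eqref{drift} to $B_1=KE^K$ with $w=1$, and to $B_2=\chi_0\vartheta H$ with $w=w_0$. By \eqref{parts}, the drift part of $(\cJ_T[\mathcal R],g)$ equals
\[
K^{-1}\big(a_{B_1},L_S^*(k\pi_g)\big)+\big(a_{B_2},\nabla(k\pi_g)\big).
\]
The trace theorem on surfaces parallel to $\partial\Omega$ gives $\int w_0|\nabla\phi|^2\le CK^{-1}\norm\phi_{H^2}^2$. Both terms are therefore at most $CK^{-3-3\eta}\norm g$ in absolute value. Since $K^{-3\eta}=o(\varepsilon)$, the proof is complete. \qed
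\end{pf}

\subsection{The Optimal Error}

The two bounds match, and we can state the main result.

\begin{thm}[Sharp energy-accuracy law]\label{main}
Let (A1)--(A4) hold, and let $A$ be given by \eqref{A}. For every fixed $P>0$,
\[
\lim_{N\to\infty}N^{\frac6{d+2}}\,\cE_N(P)=\frac{d+2}6\,A\Big(\frac{(4-d)A}{6P}\Big)^{\frac{4-d}{d+2}} .
\]
Given any tolerance, a feedback of the form \eqref{law}--\eqref{good}, with $K=N^{1/(d+2)}$ and $R$ independent of $N$, respects the budget and attains this value within the tolerance for all large $N$.
\end{thm}

\begin{pf}
By Lemma~\ref{lower}, the lower limit is at least $\sup_{\beta>0}(A\beta^r-\beta P)$. This equals $(1-r)A(rA/P)^{r/(1-r)}$, the stated value.

Conversely, choose $\beta$ with $P_\beta=rA\beta^{r-1}<P$, and use the feedback with $\varepsilon=1$. By Lemmas~\ref{lower} and~\ref{upper}, every limit point $(x,p)$ of $(K^6\cE,\cP)$ satisfies
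\[
x+\beta p\le A\beta^r+\sigma^2|Q|\delta,\qquad x+\beta'p\ge A\beta'^{\,r}
\]
for all $\beta'>0$. For $\delta=0$, these inequalities say that the line $\beta'\mapsto x+\beta'p$ is tangent to $A\beta'^{\,r}$ at $\beta$. Their only solution is then $((1-r)A\beta^r,P_\beta)$. By compactness, all limit points are close to this one when $\delta$ is small. In particular, $\cP\le P$ for large $N$. Letting $P_\beta\uparrow P$ completes the proof. \qed
\end{pf}

The flow and the boundary affect the constant only through $qk^2$. The theorem also indicates where robots should be placed. For a prescribed source $f=kq$, the constant $A$ is proportional to $\int_Q(f^2/q)^{(d+2)/6}$. If $f$ does not vanish, H\"older's inequality shows that this integral is least for $q(t,\cdot)\propto|f(t,\cdot)|^{2(d+2)/(d+8)}$. In the plane the exponent is $4/5$. This rule does not account for the cost of the planned velocity $u$.

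\section{Comparison of Control Architectures}

In this section, we show that the gain in Theorem~\ref{main} requires cooperation and does not require high speeds. We also find the further gain from adaptive intensities. The upper bound in the last case follows the idea of \citet{KS} that random points with adapted weights approximate Sobolev functions at the optimal order.

\begin{thm}[Three other regimes]\label{compare}
Let (A1)--(A4) hold and fix $P,V>0$. As $N\to\infty$:

(a) Over steering strategies with $\cP\le P$ and independent paths $X_1,\dots,X_N$, the infimum of $\cE$ is of exact order $N^{-1}$.

(b) Over steering strategies with $|v_i|\le V$, it is $N^{-6/(d+2)+o(1)}$.

(c) Over strategies with $\cP\le P$ and arbitrary adapted square-integrable intensities $k_i$, it is of exact order $N^{-4/d}$. This order is attained with $v_i=0$ and $N^{-1}\sum_i\EE\int_0^Tk_i^2dt\le C$.
\end{thm}

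\begin{pf}
(a) Write $e=N^{-1}\sum e_i$, where $e_i$ has the source $k(\delta_{X_i}-q)$, so that $\norm{e_i}\le C$. If $v_i=0$, the $e_i$ are independent and centered, and $\cE\le C/N$.

For the lower bound, we may assume $\cE\le1/N$. Independence gives $\cE\ge\Sigma^2/N$, where $\Sigma^2=N^{-1}\sum\EE\norm{e_i-\EE e_i}^2$. Take $\Psi_{s,y}=\chi_1(s,y)\Psi_1$ with $\chi_1\not\equiv0$ and $\dv\Psi_1(0,0)=1$. Apply \eqref{identity} to the swarm consisting of robot $i$ alone, with $\zeta_i=1$ and a large fixed $K$. Call the adjoint fields $\psi_i$ and $g_i$.

We have $\EE g_i=0$ and $\EE\norm{g_i}^2\le C_K^2$. Sobolev's inequality at scale $1/K$ and It\^o's isometry give $\EE\sup_x|\nabla\psi_i(t,x)|^2\le CK^{2d+2}$. Averaging over $i$, we obtain
\[
C_K\Sigma\ge\sigma^2K^{d+2}\,\EE\int_0^T\pair{\mu_t}{\chi_1}dt-CK^{d+1}\sqrt P .
\]
By \eqref{invert}, the expectation tends to $\int_Qq\chi_1>0$. For $K$ large enough, this gives $\Sigma\ge c$.

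(b) The lower bound follows from Theorem~\ref{main} with $P=V^2T$. For the upper bound, take $\varepsilon=K^{-2\eta}$ in Lemma~\ref{upper}. Then $|v_i|\le CK^{-\eta}\le V$ for large $N$, and $\cE\le CK^{-6}=CN^{-6/(d+2+4\eta)}$. The parameter $\eta$ can be arbitrarily small.

(c) \emph{Lower bound.} Choose a compact cylinder in $Q$ on which $|kq|\ge c$. It contains at least $ch^{-d-2}$ grid cells of duration $h^2$ and side $h$, where $h$ is now a free small parameter.

For robot $i$, cut $[0,T]$ at the grid times. Cut it also whenever, since the previous cut, $\sigma W_i$ has moved by $h$ or $\int|b+v_i|dt$ has grown by $h$. By orthogonality of martingale increments, the expected number of pieces is at most $Ch^{-2}+h^{-1}\EE\int|b+v_i|dt$. On each piece $U_i$ oscillates by at most $4h$, so the robot meets at most $C$ of the cells.

The expected number of visited cells is thus at most $CNh^{-2}$. If $h^{-d}$ is a large multiple of $N$, at least half of the cells are unvisited on average. In an unvisited cell, the source in \eqref{err} is $-kq$, whatever the intensities. Testing with a bump function gives $\int_{\rm cell}e^2\ge ch^{d+6}$. Summing over these cells, $\cE\ge ch^4\ge cN^{-4/d}$.

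\emph{Upper bound.} Let $v_i=0$ and fix $t$. The positions are independent with density $q(t,\cdot)\ge c$. For $x\in\Omega$ and $h\le h_0$, the set $\Omega\cap B(x,h)$ contains $d+1$ balls of radius $ch$ such that any choice of one point from each forms a uniformly nondegenerate simplex. Choose these balls measurably in $x$.

Let $h(x)$ be the least $h=2^nN^{-1/d}\le h_0$, $n\ge0$, for which every ball contains a robot. Select the robot of least index in each ball. Let $\lambda_i(x)$ be the barycentric coordinates of $x$ with respect to the selected robots, and zero for the others. If no such $h$ exists, set $h(x)=\infty$ and $\lambda_i(x)=0$. Then $|\lambda_i|\le C$. The sets $\Omega_h=\{h(x)=h\}$ satisfy $\EE|\Omega_h|\le Ce^{-cNh^d}$ and $\EE|\Omega_\infty|\le Ce^{-cN}$. Define
\[
k_i=N\int_\Omega kq\,\lambda_i\,dx .
\]
Extend $\phi\in H^2(\Omega)$ to $\RR^d$. Since the weights reproduce affine functions, for $x\in\Omega_h$ we have
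\[
\Big|\sum_i\lambda_i(x)\phi(X_i)-\phi(x)\Big|^2\le Ch^{4-d}\int_{B(x,h)}|\nabla^2\phi|^2 .
\]
Hence the norm of the source of \eqref{err} in the dual of $H^2(\Omega)$ is at most
\[
C\sum_hh^2|\Omega_h|^{1/2}+C|\Omega_\infty|^{1/2}.
\]
This is $O(N^{-2/d})$ in $L^2(\mathbb P)$, so \eqref{reg} gives $\cE\le CN^{-4/d}$.

Finally, let $k_{i,h}$ be the contribution of $\Omega_h$ to $k_i$. Then $|k_{i,h}|\le CNh^d$ and $\sum_i|k_{i,h}|\le CN|\Omega_h|$. Therefore $N^{-1}\sum_i\EE k_{i,h}^2\le CNh^de^{-cNh^d}$. The square roots of these bounds have a bounded sum over $h$, which bounds the mean-square intensity. \qed
\end{pf}

Theorem~\ref{compare} gives orders in (a) and (c), and only the exponent in (b). We have not determined the constants in these three regimes.

\begin{thebibliography}{99}

\bibitem[Bamieh et~al.(2002)]{BPD}
Bamieh, B., Paganini, F., and Dahleh, M.A. (2002). Distributed control of spatially invariant systems. \emph{IEEE Trans. Automat. Control}, 47, 1091--1107.

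\bibitem[Bismut(1973)]{Bismut}
Bismut, J.-M. (1973). Conjugate convex functions in optimal stochastic control. \emph{J. Math. Anal. Appl.}, 44, 384--404.

\bibitem[Cheng and Paley(2021)]{CP}
Cheng, S. and Paley, D.A. (2021). Optimal control of a 2D diffusion-advection process with a team of mobile actuators under jointly optimal guidance. \emph{Automatica}, 133.

\bibitem[Daudin et~al.(2024)]{DDJ}
Daudin, S., Delarue, F., and Jackson, J. (2024). On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.}, 287.

\bibitem[Eidelman and Ivasishen(1970)]{EI}
Eidelman, S.D. and Ivasishen, S.D. (1970). Investigation of the Green matrix for a homogeneous parabolic boundary value problem. \emph{Trans. Moscow Math. Soc.}, 23.

\bibitem[Elamvazhuthi and Berman(2020)]{EB}
Elamvazhuthi, K. and Berman, S. (2020). Mean-field models in swarm robotics: a survey. \emph{Bioinspir. Biomim.}, 15, 015001.

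\bibitem[Kalise et~al.(2027)]{KMP}
Kalise, D., Moschen, L.M., and Pavliotis, G.A. (2027). Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees. arXiv:2612.45336.

\bibitem[Krieg and Sonnleitner(2024)]{KS}
Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.}, 44.

\bibitem[Munoz(2026)]{Munoz}
Munoz, S. (2026). The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.

\bibitem[Sinigaglia et~al.(2022)]{SMBB}
Sinigaglia, C., Manzoni, A., Braghin, F., and Berman, S. (2022). Indirect optimal control of advection-diffusion fields through robotic swarms. arXiv:2202.09308.

\bibitem[Wang et~al.(2019)]{WMD}
Wang, Y.-S., Matni, N., and Doyle, J.C. (2019). A system-level approach to controller synthesis. \emph{IEEE Trans. Automat. Control}, 64, 4079--4093.

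\end{thebibliography}
\end{document}
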